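# When Linear-like Closed-loop Behavior Can Be Made Linear: An Exact Threshold for One Uncertain Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time adaptive controllers built on the original projection algorithm provide exponential stability and a convolution bound over large sets of plants, but they are nonlinear and are not smooth at the origin. We ask when this is unavoidable. For any compact set of strictly proper single-input single-output plants of bounded order, three classes of deterministic controllers have the same best decay rate: linear time-varying controllers, controllers differentiable at the origin, and controllers required to satisfy an incremental convolution bound. Our main result computes this rate exactly when the plant coefficients depend affinely on one real parameter, which ranges over an arbitrary compact set. The formula involves the logarithmic capacity and Green function of that set, and every larger rate is attained by a finite-dimensional linear periodic controller. It yields the maximal gain margin achievable by linear time-varying control. For several parameters we prove necessary conditions, and we find the exact rate for first-order plants whose pole and gain range independently over finite unions of intervals.

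## I. Introduction

A parameter adaptive controller is nonlinear even when the plant is linear, and its guarantees have traditionally been weaker than those of linear design. Classical discrete-time results, e.g. [1], give boundedness and asymptotic tracking, but neither exponential stability nor a bounded gain on the noise. Miller and Shahab closed much of this gap. Using the original projection algorithm on a compact parameter set, they obtained *linear-like* convolution bounds in pole placement [2], $d$-step-ahead control [3], model reference adaptive control [4] and multi-model control [5].

Two differences from linear control remain. First, their estimator divides by the squared norm of the regressor, so the controller is not differentiable at the origin. Adding a constant to the denominator repairs this, but it can destroy exponential stability [4], and the known bounds then contain an offset [6], [7]. Second, a convolution bound limits the size of a response, but not the difference between the responses to two nearby disturbances. It is natural to ask whether these are defects of one design or are forced by the uncertainty.

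The answer depends on how much uncertainty a linear time-varying controller can handle. For time-invariant controllers, the gain margin problem was solved by Nevanlinna–Pick interpolation [8], [9], and rank-one convex uncertainty by convex optimization [10]. Time variation gives no advantage against certain unstructured uncertainties [11]. However, periodic controllers can stabilize finite families of plants and can greatly enlarge the gain margin [12], and in continuous time they can even perform approximate model reference adaptive control [13]. In discrete time, there are compact sets of stabilizable plants for which linear dynamic feedback fails [14]. To our knowledge, the exact limit of linear time-varying control has not been found, even for one uncertain parameter.

The goal of this paper is to find that limit. For plants depending affinely on one real parameter, we give an **exact formula for the best rate achievable by any linear controller**. There is no restriction on the order, the delay, the zeros, the sign of the gain, or the shape of the compact parameter set. The same number is the **exact threshold for smooth linear-like control and for incremental linear-like control**. For several parameters we obtain necessary conditions, which show that both differences above are unavoidable for the parameter set in the example of [4]. Our results concern stability bounds, not asymptotic tracking.

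Several ingredients have a history. Linearizing a nonlinear controller is a standard device, e.g. [15]. The first-order problem with only the gain unknown is equivalent to a classical problem in polynomial iteration, where the Green function gives the convergence factor [16]. Our lower bound evaluates the closed loop at complex parameters, in the spirit of Herman's subharmonicity method [17]. Our design recovers a periodic operator from its spectral curve, an idea familiar from [18].

**Notation.** The symbol $q$ denotes both the unit delay and a polynomial variable. The order $\operatorname{ord}f$ is the lowest power appearing in $f$, with $\operatorname{ord}0=\infty$. We write $\|f\|_{\mathcal S}:=\max_{\mathcal S}|f|$ and $\log_+x:=\max\{\log x,0\}$. Intervals are compact and have positive length. The letter $C$ denotes constants which do not depend on the horizon or the period.

## II. The Setup

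We consider the plant

$$A_\theta(q)\,y=B_\theta(q)\,u+w,\tag{1}$$

$$A_\theta(q)=1+\sum_{i=1}^n a_iq^i,\qquad B_\theta(q)=\sum_{i=1}^m b_iq^i,$$

with scalar output $y$, input $u$ and disturbance $w$. The vector $\theta=(a_1,\dots,a_n,b_1,\dots,b_m)$ lies in a known nonempty compact set $\mathcal S\subset\mathbb R^{n+m}$. All signals vanish for $t<0$; a plant initial condition can be absorbed into the first few values of $w$. We set $\phi(t):=(y(t),u(t))$.

### A. Closed-loop Properties

A *controller* is any sequence of functions

$$u(t)=\kappa_t(y(0),\dots,y(t)),\qquad t\ge0.$$

It is *linear* if every $\kappa_t$ is linear, and *differentiable at the origin* if every $\kappa_t$ is differentiable at $0$. A model reference adaptive controller has this form once its initial estimate is fixed and its reference is set to zero.

Let $\lambda>0$. A controller provides a **convolution bound** with rate $\lambda$ if there is a constant $c$ such that, for every $\theta\in\mathcal S$ and every $w$,

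$$\|\phi(t)\|\le c\sum_{j=0}^t\lambda^{t-j}|w(j)|,\qquad t\ge0.\tag{2}$$

It provides an **incremental bound** with rate $\lambda$ if there are constants $c,\beta$ such that, for every $\theta\in\mathcal S$, the responses to any $w$ and $w'$ satisfy

$$\|\phi(t)-\phi'(t)\|\le c\sum_{j=0}^t\lambda^{t-j}|w(j)-w'(j)|+\beta,\qquad t\ge0.\tag{3}$$

The offset $\beta$ leaves room for discontinuous controllers. We allow $\lambda\ge1$, in which case the bounds measure growth.

Let $\lambda_{\rm lin}(\mathcal S)$ be the infimum of the rates for which some linear controller provides (2).

### B. Hidden Modes and Potential Theory

For *complex* $\theta$, define the multiset $H(\theta)$ of nonzero **hidden modes** by

$$\gcd(A_\theta,B_\theta)=\prod_{p\in H(\theta)}(1-pq).$$

For a compact set $\mathcal S$, define the extremal function

$$g_{\mathcal S}(\theta):=\sup\Big\{\tfrac1r\log|f(\theta)|:\ r\ge1,\ \deg f\le r,\ \|f\|_{\mathcal S}\le1\Big\},$$

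where $f$ ranges over complex polynomials. It is nonnegative and vanishes on $\mathcal S$. By definition, for $\mu>0$,

$$\deg f\le r,\quad \|f\|_{\mathcal S}\le\mu\quad\Longrightarrow\quad|f(\theta)|\le\mu\, e^{r g_{\mathcal S}(\theta)}.\tag{4}$$

We use the following standard facts about a compact set $\mathcal K\subset\mathbb R$ and its logarithmic capacity $\operatorname{cap}\mathcal K$; see [19, Chs. 4–5] and, for (F4), [20, Ch. 5].

- **(F1)** A monic polynomial $f$ of degree $r$ satisfies $\|f\|_{\mathcal K}\ge(\operatorname{cap}\mathcal K)^r$. Capacity is continuous along decreasing sequences of compact sets. The capacity of an interval is a quarter of its length.
- **(F2)** If $\operatorname{cap}\mathcal K>0$, then off $\mathcal K$ the function $g_{\mathcal K}$ is the positive Green function with pole at infinity, and $g_{\mathcal K}(s)=\log(|s|/\operatorname{cap}\mathcal K)+o(1)$ as $s\to\infty$. If $\operatorname{cap}\mathcal K=0$, then $g_{\mathcal K}=\infty$ off $\mathcal K$.
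- **(F3)** If $\mathcal K$ is a finite union of intervals, then $g_{\mathcal K}$ is continuous. Its Fekete polynomials $F_r$ are monic of degree $r$ with zeros in $\mathcal K$. They satisfy $\|F_r\|_{\mathcal K}^{1/r}\to\operatorname{cap}\mathcal K$, and $\frac1r\log(|F_r|/\|F_r\|_{\mathcal K})\to g_{\mathcal K}$ locally uniformly off $\mathcal K$.
- **(F4)** For two such sets, $g_{\mathcal K\times\mathcal K'}(s,s')=\max\{g_{\mathcal K}(s),g_{\mathcal K'}(s')\}$.

### C. One Uncertain Parameter

The main result concerns parameter sets which lie on a line.

**Assumption 1.** The admissible plants are

$$A_s=A+s\tilde A,\qquad B_s=B+s\tilde B,\qquad s\in\mathcal K,$$

where $\mathcal K\subset\mathbb R$ is nonempty and compact. The four polynomials are real, with $A(0)=1$, $\tilde A(0)=B(0)=\tilde B(0)=0$ and $(\tilde A,\tilde B)\ne(0,0)$.

We write $H(s)$ for the hidden modes at $s\in\mathbb C$. Define the integer $d\ge1$ and the multiset $H(\infty)$ of nonzero numbers by

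$$\gcd(\tilde A,\tilde B)=q^d\prod_{p\in H(\infty)}(1-pq).$$

Thus $d=\min\{\operatorname{ord}\tilde A,\operatorname{ord}\tilde B\}$ is the delay with which the parameter acts. If $\operatorname{ord}\tilde A<\operatorname{ord}\tilde B$, let $\alpha$ be the coefficient of $q^d$ in $\tilde A$; otherwise let $\alpha:=0$.

Consider the following two conditions on $\lambda>0$:

$$\max\Big\{\sum_{p\in H(s)}\log_+\frac{|p|}{\lambda},\ \ d\max_{p\in H(s)}\log_+\frac{|p|}{\lambda}\Big\}\le g_{\mathcal K}(s)\quad\text{for all }s\in\mathbb C,\tag{C1}$$

$$|\alpha|\operatorname{cap}\mathcal K\prod_{p\in H(\infty)}\max\Big\{1,\frac{|p|}\lambda\Big\}\le\lambda^d.\tag{C2}$$

The left side of (C1) is zero if $H(s)$ is empty. Both conditions persist when $\lambda$ increases, and we define

$$\lambda_*:=\inf\{\lambda>0:\ \text{(C1) and (C2) hold}\}.$$

**Remark 1.** Let

$$W:=A\tilde B-\tilde AB.$$

Since $W=A_s\tilde B-\tilde AB_s$ for every $s$, each hidden mode is the reciprocal of a root of $W$. Such a mode is hidden either for every $s$ or for just one $s\in\mathbb C\cup\{\infty\}$. So when $W\ne0$, condition (C1) amounts to finitely many inequalities.

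## III. The Analysis

We first reduce the nonlinear questions to the linear one and prove the lower bound. We then develop two tools for the design.

### A. Reduction to Linear Controllers

**Proposition 1.** *Let $\mathcal S$ be compact and $\lambda>0$. The following are equivalent:*

*(a) some linear controller provides (2);*

*(b) some controller differentiable at the origin provides (2);*

*(c) some controller provides (3).*

*Proof.* Clearly (a) implies (b) and (c).

Assume (b). Taking $w=0$ shows that $\kappa_t(0)=0$. By the chain rule, on each finite horizon the map $w\mapsto\phi$ is differentiable at zero, and its derivative is the closed-loop map of the linear controller $\kappa_t'(0)$. Applying (2) to $\epsilon w$ and letting $\epsilon\to0$ gives (a).

Assume (c). For each $\theta$, every sequence $y$ is a closed-loop output, namely for $w=A_\theta y-B_\theta\kappa(y)$. So (3) says that for all sequences $y,y'$ and all $\theta\in\mathcal S$,

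$$\|(\Delta y(t),\Delta u(t))\|\le c\sum_{j=0}^t\lambda^{t-j}\big|(A_\theta\Delta y-B_\theta\Delta u)(j)\big|+\beta,\tag{5}$$

where $\Delta y=y-y'$ and $\Delta u=\kappa(y)-\kappa(y')$. The right side involves $\Delta u$ only up to time $t-1$. Induction therefore gives constants $C_t$ with

$$|\Delta u(t)|\le C_t\big(\max_{j\le t}|\Delta y(j)|+\beta\big).$$

The controllers $y\mapsto(\kappa(iy)-\kappa(0))/i$, for $i=1,2,\dots$, satisfy both inequalities with $\beta/i$ in place of $\beta$. A subsequence converges, for every $t$, at all rational points and hence everywhere. The limit is Lipschitz on each finite horizon and satisfies (5) with $\beta=0$.

By Rademacher's theorem, this limit has a point of differentiability on each finite horizon. Its derivative there is a linear controller which satisfies (5) on that horizon, with $\beta=0$, for every $\theta\in\mathcal S$. Its coefficients at time $t$ are bounded by $C_t$. A diagonal subsequence as the horizon grows gives (a). ∎

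### B. A Lower Bound

The closed-loop responses are polynomials in $\theta$. They are small on $\mathcal S$, but no controller can make them small at a complex plant with large hidden modes.

**Proposition 2.** *Suppose that a linear controller provides (2) on a compact set $\mathcal S$. Then*

$$\sum_{p\in H(\theta)}\log_+\frac{|p|}\lambda\le g_{\mathcal S}(\theta),\qquad\theta\in\mathbb C^{n+m}.\tag{6}$$

*Under Assumption 1, both (C1) and (C2) hold.*

*Proof.* We work on the times $0,\dots,\tau-1$, so that $q$ is the $\tau\times\tau$ shift matrix. Write $u=-\Gamma y$ with $\Gamma$ lower triangular. Then $y=L_\theta^{-1}w$, where

$$L_\theta:=A_\theta+B_\theta\Gamma$$

is unit lower triangular and affine in $\theta$.

Fix $k\ge1$ and complex polynomials $P_1,P_2$. The map from $w$ to $P_1y-P_2u$ has the matrix $(P_1+P_2\Gamma)L_\theta^{-1}$. Let $\Delta(\theta)$ be its minor formed from the last $k$ rows and the first $k$ columns. By (2),

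$$\|\Delta\|_{\mathcal S}\le C\lambda^{k\tau}.\tag{7}$$

We use two facts about minors.

1. If $\det L=1$, then by Jacobi's identity every $k\times k$ minor of $L^{-1}$ is, up to sign, a complementary minor of $L$. For the last $k$ rows and first $k$ columns of $L^{-1}$, one deletes the first $k$ rows and last $k$ columns of $L$.
2. If $G(q)$ has degree $k$, then this deletion turns the matrix $G(q)$ into an upper triangular matrix. Its diagonal entries all equal the coefficient of $q^k$ in $G$.

The first fact and the Cauchy–Binet formula give $\deg\Delta\le\tau$.

Now fix a complex $\theta^*$ and modes $p_1,\dots,p_k$ from $H(\theta^*)$. Take

$$G=\prod_{i=1}^k(1-p_iq),\qquad P_1=A_{\theta^*}/G,\qquad P_2=B_{\theta^*}/G.$$

Then $(P_1+P_2\Gamma)L_{\theta^*}^{-1}=G^{-1}$, so $|\Delta(\theta^*)|=|p_1\cdots p_k|^{\tau-k}$. Combining (4) with (7) and letting $\tau\to\infty$ gives

$$\sum_{i=1}^k\log(|p_i|/\lambda)\le g_{\mathcal S}(\theta^*).$$

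Choosing the modes with $|p|>\lambda$ proves (6).

Under Assumption 1, the same argument in the variable $s$ bounds the sum in (C1). Moreover, $L_s=L_0+s\tilde L$, where $\tilde L=\tilde A+\tilde B\Gamma$ delays by at least $d$ steps. Hence

$$L_s^{-1}=\sum_{0\le j\le\tau/d}(-s)^j(L_0^{-1}\tilde L)^jL_0^{-1}.$$

For $k=1$ we therefore have $\deg\Delta\le\tau/d$, which gives $d\log(|p|/\lambda)\le g_{\mathcal K}(s)$ for each $p\in H(s)$. This proves (C1).

For (C2) we may assume that $\alpha\ne0$. Let $p_1,\dots,p_l$ be the elements of $H(\infty)$ with $|p|>\lambda$, and take

$$k=d+l,\qquad G=\alpha q^d\prod_{i=1}^l(1-p_iq),\qquad P_1=\tilde A/G,\qquad P_2=\tilde B/G.$$

Here $P_1(0)=1$ and $P_2(0)=0$, so $U:=P_1+P_2\Gamma$ is unit lower triangular. Since $\tilde L=GU$,

$$UL_s^{-1}=(L_0U^{-1}+sG)^{-1}.$$

By the two facts above, $\Delta(s)$ has degree $\tau-k$ and leading coefficient $\pm(\alpha p_1\cdots p_l)^{\tau-k}$. From (F1) and (7),

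$$\big(|\alpha p_1\cdots p_l|\operatorname{cap}\mathcal K\big)^{\tau-k}\le C\lambda^{(d+l)\tau}.$$

Letting $\tau\to\infty$ proves (C2). ∎

### C. Assigning the Characteristic Polynomial

Next we show that a periodic controller can assign the closed-loop characteristic polynomial *as a function of $s$*, subject to a normalization, degree bounds and one divisibility condition.

In this subsection Assumption 1 holds, $W\ne0$, and $A,B$ are coprime. Choose real polynomials $X,Y$ with $AX+BY=1$, and define

$$N:=\tilde AX+\tilde BY,\qquad \ell:=\deg W,\qquad D:=\operatorname{ord}W,\qquad\delta_k:=\min\{k/d,1\}.$$

Note that $X(0)=1$.

**Proposition 3.** *Suppose that $\operatorname{ord}N=d$. The following holds for every sufficiently large prime $T$. Let*

$$\chi(\zeta,s)=1+\sum_{k=1}^{\ell}c_k(s)\zeta^k,$$

*where the $c_k$ are real polynomials such that*

*(i) $c_k(0)=0$ and $\deg c_k\le\delta_kT$;*

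*(ii) $q^{(T-1)d}W$ divides the polynomial $\Psi(q):=N(q)^T\chi(q^T,-1/N(q))$;*

*(iii) $\chi(\zeta,s)\ne0$ whenever $|\zeta|\le\lambda^{-T}$ and $s\in\mathcal K$.*

*Then a finite-dimensional linear $T$-periodic controller provides (2).*

*Proof.* Identify the unit pulse at time $t$ with $q^t$. A *filter* will mean a linear map on $\mathbb R[q,q^{-1}]$ which commutes with $\zeta:=q^T$ and sends each $q^t$ into $q^t\mathbb R[q]$. These are exactly the causal $T$-periodic systems with finite impulse response. We call a filter *unimodular* if its inverse is also a filter.

Write $W=q^DW_1$. Take the prime $T$ so large that $T>d$, $T\ge2D$, and distinct roots of $W_1$ have distinct $T$th powers.

**Step 1: A filter with the desired spectrum.** The exponents $jd$, $0\le j<T$, represent all residues modulo $T$. So the pulses $q^{jd}$ form a basis of $\mathbb R[q,q^{-1}]$ over $\mathbb R[\zeta,\zeta^{-1}]$. Write $c_k(s)=\sum_{j=1}^Tc_{kj}s^j$ and define

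$$Mq^{jd}:=q^{(j+1)d}\quad(0\le j\le T-2),$$

$$Mq^{(T-1)d}:=-\sum_{k,j}(-1)^jc_{kj}\,q^{kT+(T-j)d}.$$

By (i), every exponent occurring in the last sum is at least $Td$, so $M$ is a strictly causal filter. In this basis it is the companion matrix of the polynomial $x^T\chi(\zeta,-1/x)$. Hence

$$\det(I+sM)=\chi(\zeta,s).$$

In the basis $1,q,\dots,q^{T-1}$, the matrix of $I+sM$ is polynomial in $\zeta$ and has the same determinant. By (iii), its inverse is holomorphic and bounded on $|\zeta|\le\lambda^{-T}$, uniformly in $s\in\mathcal K$. Cauchy's estimates show that $(I+sM)^{-1}$ obeys a convolution bound with rate $\lambda$, uniformly on $\mathcal K$.

**Step 2: A change of coordinates.** Define a filter $V_0$ by $V_0q^{jd}:=N^j$ for $0\le j<T$. Then $V_01=1$, and $V_0q^t$ has order exactly $t$ for every $t$. We construct a unimodular filter $V$ with

$$(V-V_0)q^t\in q^tW\,\mathbb R[q]\quad\text{for all }t.\tag{8}$$

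It suffices to define each filter, and to check (8), for $0\le t<T$.

Let $Eq^t$ be $V_0q^t$ with all powers $q^T$ and higher deleted. On each period $E$ acts as an invertible triangular matrix, so it is unimodular. The polynomial $E^{-1}V_0q^t-q^t$ has order at least $T$; let $J_1q^t$ consist of its terms with exponent less than $t+D$.

Then $J_1q^t=0$ for $t\le T-D$, and all exponents produced by $J_1$ lie in $[T,T+D)$. Since $T\ge2D$, we have $J_1^2=0$. Thus $V_1:=E(I+J_1)$ is unimodular, $V_11=1$, and $q^{t+D}$ divides $(V_1-V_0)q^t$.

At the roots of $W_1$, the map $q\mapsto q^T$ takes distinct nonzero values and has nonzero derivative. So Hermite interpolation gives real polynomials $h_t$ with

$$q^{2T}h_t(q^T)\equiv(V_0-V_1)q^t\pmod{W_1},$$

and we may take $h_0=0$. Put $J_2q^t:=q^{2T}h_t(q^T)$. The filter $J_2$ annihilates $\mathbb R[q^T]$ and $V_1$ fixes it pointwise. Hence $J_2^2=0$, and

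$$V:=V_1(I+J_2)=V_1+J_2$$

is unimodular. Both $W_1$ and $q^{t+D}$ divide $(V-V_0)q^t$, which proves (8).

**Step 3: The controller.** By construction, $(NV_0-V_0M)q^{jd}$ equals $0$ for $j\le T-2$ and equals $\Psi$ for $j=T-1$. By (ii), (8) and the causality of $M$, there is a filter $Z$ with

$$NV-VM=WZ.$$

Define the filters $R:=XV+BZ$ and $P:=YV-AZ$, and use the controller

$$R\xi=y,\qquad u=-P\xi.\tag{9}$$

The direct feedthrough of $R$ equals that of $V$, which is never zero. So (9) is a finite-dimensional causal $T$-periodic recursion. We have

$$AR+BP=V,\qquad\tilde AR+\tilde BP=NV-WZ=VM.$$

The closed loop is therefore

$$V(I+sM)\xi=w.$$

Since $V^{-1}$, $R$ and $P$ are filters, Step 1 gives (2). ∎

### D. Interpolation by Small Polynomials

The last tool says that finitely many interpolation conditions cost nothing in the exponential rate, as long as the data respect (4).

**Proposition 4.** *Let $\mathcal K$ be a finite union of intervals, $\Sigma\subset\mathbb C$ a finite set, $\ell\ge1$ an integer and $\epsilon>0$. Fix a neighborhood $U_\sigma$ of each $\sigma\in\Sigma\cup\{\infty\}$. There is a constant $C$ such that the following holds for all sufficiently large real $\nu$. If each $h_\sigma$ is holomorphic on $U_\sigma\cap\mathbb C$ with $|h_\sigma|\le e^{\nu g_{\mathcal K}}$, then there is a polynomial $f$ with $\deg f\le\nu$, $\|f\|_{\mathcal K}\le Ce^{\epsilon\nu}$ and*

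$$f-h_\sigma=O(|s-\sigma|^\ell)\ \text{ as }s\to\sigma\in\Sigma,\qquad f-h_\infty=O(|s|^{\nu-\ell})\ \text{ as }s\to\infty.$$

*Proof.* See the Appendix. ∎

## IV. The Main Result

**Theorem 1.** *Under Assumption 1, $\lambda_{\rm lin}=\lambda_*$. More precisely:*

*(i) For every $\lambda>\lambda_*$, some finite-dimensional linear periodic controller provides the convolution bound (2).*

*(ii) For every $\lambda\in(0,\lambda_*)$, no controller differentiable at the origin provides (2), and no controller provides the incremental bound (3).*

**Remark 2.** Suppose that the plants are minimum phase, with a common delay and a common sign of the high-frequency gain. The controller of [4] then provides (2) with some $\lambda<1$, however large $\lambda_*$ may be. Theorem 1 shows that a controller differentiable at the origin can provide (2) with some $\lambda<1$ if and only if $\lambda_*<1$. Beyond this threshold, the loss of exponential stability caused by adding a constant to the estimator's denominator cannot be repaired by any other smooth modification.

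**Remark 3.** By causality, a finite incremental gain from $w$ to $\phi$ in any $p$-norm, uniform over $\mathcal S$, implies (3) with $\lambda=1$. So when $\lambda_{\rm lin}>1$, no controller has such a gain, even though its ordinary gain may be finite in every $p$-norm.

**Proof of Theorem 1.** Part (ii) follows from Propositions 1 and 2. For part (i), fix $\lambda_*<\lambda_1<\lambda$. We will construct a polynomial $\chi$ which satisfies the hypotheses of Proposition 3.

**Step 1: Degenerate cases.** Since $g_{\mathcal K}=0$ on $\mathcal K$, condition (C1) shows that $|p|\le\lambda_*$ for all $p\in H(s)$ with $s\in\mathcal K$.

Suppose that $W=0$. Then $(A_s,B_s)=G_s\cdot(\bar A,\bar B)$ for a fixed coprime pair with $\bar A(0)=1$, where $G_s$ is affine in $s$. Choose polynomials $R,P$ with $\bar AR+\bar BP=1$ and use (9). The closed loop is $G_s\xi=w$, whose modes are $H(s)$. Compactness of $\mathcal K$ gives (2).

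So assume that $W\ne0$. If $A,B,\tilde A,\tilde B$ have a common factor $G$, normalized by $G(0)=1$, then its modes have modulus at most $\lambda_*$. Cancelling it preserves (C1) and (C2) and replaces $w$ by $G^{-1}w$, which preserves (2). Hence we may assume that there is no such factor. By Remark 1, the set

$$\Sigma:=\{s\in\mathbb C:H(s)\ne\emptyset\}$$

is then finite. After a real translation of $s$, we may assume that $0\notin\Sigma$, so that $A$ and $B$ are coprime.

At $\lambda_1$, inequality (C2) is strict, and so is (C1) wherever its left side is nonzero. As the closed neighborhoods of $\mathcal K$ in $\mathbb R$ shrink, their capacities converge to $\operatorname{cap}\mathcal K$ by (F1). Their extremal functions converge pointwise to $g_{\mathcal K}$, directly from the definition. We may therefore enlarge $\mathcal K$ to a finite union of intervals for which (C1) and (C2) still hold at $\lambda_1$. Write $g:=g_{\mathcal K}$.

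**Step 2: The choice of $N$.** The matrix below has determinant one, and

$$\begin{bmatrix}A_s&B_s\end{bmatrix}\begin{bmatrix}X&-B\\Y&A\end{bmatrix}=\begin{bmatrix}1+sN&sW\end{bmatrix}.$$

The same matrix sends $[\tilde A\ \ \tilde B]$ to $[N\ \ W]$. Consequently,

$$\gcd(A_s,B_s)=\gcd(1+sN,W)\quad(s\ne0),\qquad\gcd(\tilde A,\tilde B)=\gcd(N,W).\tag{10}$$

Replacing $(X,Y)$ by $(X-vB,Y+vA)$ replaces $N$ by $N+vW$. For all but finitely many real $v$, at each root $q_0$ of $W$ the multiplicity of $N-N(q_0)$ is then at most that of $W$. Make such a choice.

By (10), each $p\in H(\sigma)$ now has the same multiplicity as the root $1/p$ of $1+\sigma N$, or of $N$ if $\sigma=\infty$. Likewise $\operatorname{ord}N=d$. If $\alpha\ne0$, then $N=\alpha q^d+\cdots$ because $X(0)=1$. If $\alpha=0$, then $\operatorname{ord}\tilde B=d<\operatorname{ord}(\tilde AB)$, so $D=d$.

**Step 3: Local models of $\chi$.** Let $\sigma\in\Sigma$. For $s$ near $\sigma$, consider the roots of $1+sN$ which lie near the points $1/p$, $p\in H(\sigma)$. Call their reciprocals $p_i(s)$, and define

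$$1+\sum_{k=1}^{\ell}c_k^\sigma(s)\zeta^k:=\prod_i\big(1-\zeta\,p_i(s)^T\big).\tag{11}$$

If $\alpha\ne0$, define $c_k^\infty(s)$ for large $|s|$ in the same way. Here we use the roots near $1/p$, $p\in H(\infty)$, together with the $d$ roots near zero. The reciprocals of the latter have modulus $|\alpha s|^{1/d}(1+o(1))$. If $\alpha=0$, put $c_k^\infty:=0$. Finally, put $c_k^0:=0$.

By (10), each product has at most $\ell$ factors. Its coefficients are holomorphic in $s$, being symmetric functions of the reciprocals of an isolated group of nonzero roots.

Choose $\epsilon>0$ with $\lambda_1e^{2\epsilon}<\lambda$. For $\sigma\in\Sigma$, condition (C1) bounds the modulus of a product of any $k$ elements of $H(\sigma)$ by $\lambda_1^ke^{\delta_kg(\sigma)}$.

At infinity, a product of $k$ of the $|p_i(s)|$ is at most $(1+o(1))|\alpha s|^{\delta_k}$ times the product of the $\max\{k-d,0\}$ largest moduli in $H(\infty)$. By (C2), this is at most

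$$(1+o(1))\,\lambda_1^k\,(|s|/\operatorname{cap}\mathcal K)^{\delta_k}.$$

Using continuity and (F2), we obtain a neighborhood of each $\sigma\in\Sigma\cup\{0,\infty\}$, independent of $T$, on which

$$|c_k^\sigma(s)|\le2^\ell\lambda_1^{kT}e^{\epsilon T}e^{\delta_kTg(s)}.\tag{12}$$

**Step 4: Joining the local models.** In view of (12), we can apply Proposition 4 to the set $\Sigma\cup\{0\}$ with $\nu=\delta_kT$. For large $T$ it gives polynomials $c_k$ of degree at most $\delta_kT$ such that

$$\|c_k\|_{\mathcal K}\le C\lambda_1^{kT}e^{2\epsilon T},$$

$$c_k-c_k^\sigma=O(|s-\sigma|^\ell)\quad(\sigma\in\Sigma\cup\{0\}),\qquad c_k-c_k^\infty=O(|s|^{\delta_kT-\ell}).\tag{13}$$

The data are symmetric under complex conjugation, so we may replace the coefficients of $c_k$ by their real parts.

Hypothesis (i) of Proposition 3 now holds. Hypothesis (iii) holds for large $T$, because $\sum_k\|c_k\|_{\mathcal K}\lambda^{-kT}\to0$.

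**Step 5: The divisibility condition.** Fix a large prime $T\ge\ell$. It suffices to show that $\Psi$ vanishes to order at least $\ell$ at each nonzero root of $W$, and to order at least $(T-1)d+D$ at zero. Let $q_0$ be a root of $W$, and put $s(q):=-1/N(q)$.

*Case 1: $N(q_0)\ne0$.* Then $q_0\neq0$, and $\sigma:=s(q_0)$ lies in $\Sigma$ by (10). For $q$ near $q_0$, the number $1/q$ is one of the $p_i(s(q))$. So (11) vanishes at $(\zeta,s)=(q^T,s(q))$, and by (13),

$$\chi(q^T,s(q))=\sum_k(c_k-c_k^\sigma)(s(q))\,q^{kT}=O(|q-q_0|^\ell).$$

*Case 2: $N(q_0)=0$.* If $\alpha\ne0$, the same reasoning with $\sigma=\infty$ gives

$$\Psi(q)=\sum_kO\big(|q|^{kT}|N(q)|^{T-\delta_kT+\ell}\big)\quad\text{as }q\to q_0.$$

For $q_0\ne0$ this vanishes to order at least $\ell$. For $q_0=0$, since $d\delta_k\le k$, it vanishes to order at least $dT+d\ell\ge(T-1)d+D$.

If $\alpha=0$, the same expression holds with one additional term, $N^T$. This term has order at least $T\ge\ell$ at $q_0\ne0$, and order $dT=(T-1)d+D$ at zero.

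Thus hypothesis (ii) holds, and Proposition 3 completes the proof. ∎

## V. Several Uncertain Parameters

Proposition 1 and inequality (6) apply to every compact set. The next bound shows that independent uncertainties in the denominator add up.

**Theorem 2.** *Suppose that $\mathcal S$ contains $\mathcal K_1\times\dots\times\mathcal K_n\times\{b\}$, where the $\mathcal K_j\subset\mathbb R$ are nonempty compact sets and $b\in\mathbb R^m$. Then every $\lambda>\lambda_{\rm lin}(\mathcal S)$ satisfies*

$$\sum_{j=1}^n\lambda^{-j}\operatorname{cap}\mathcal K_j\le1.$$

*In particular, if the $\mathcal K_j$ are intervals, then $\lambda_{\rm lin}<1$ requires their total length to be less than $4$.*

**Remark 4.** The constant $4$ is sharp for $n=1$ and $B=q$, by Example 1 below. For $B=q$ and any $n$, a box of total length less than $2$ is stabilized by cancelling the midpoint coefficients. So in that case the condition is tight within a factor of two, for every order.

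*Proof of Theorem 2.* Take a linear controller which provides (2), and let $y_t(a)$ be the output at time $t$ due to a unit pulse at time zero. Give the variable $a_j$ weight $j$.

The control contributes to $y_t$ a fixed linear combination of $y_0,\dots,y_{t-1}$. By induction, $y_t$ has weighted degree at most $t$, and its part of weight $t$ is the open-loop response. So if $i=(i_1,\dots,i_n)$ satisfies $\sum_jj\,i_j=t$, the coefficient of $a^i$ in $y_t$ is $\pm|i|!/i!$, where $|i|=\sum_j i_j$ and $i!=\prod_j i_j!$. We claim that

$$\frac{|i|!}{i!}\prod_j(\operatorname{cap}\mathcal K_j)^{i_j}\le c\lambda^t.\tag{14}$$

We may assume that the left side is nonzero. By (F1) and the Hahn–Banach theorem, there is a signed measure on $\mathcal K_j$ which annihilates all powers below $a_j^{i_j}$, integrates $a_j^{i_j}$ to one, and has total variation at most $(\operatorname{cap}\mathcal K_j)^{-i_j}$.

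Every monomial of weight at most $t$, other than $a^i$, has an exponent below $i_j$ for some $j$. The product of these measures therefore extracts the coefficient of $a^i$. Since $|y_t|\le c\lambda^t$ on the product set, (14) follows.

Divide (14) by $\lambda^t$ and sum over all $i$ with $|i|=k$. This gives

$$\Big(\sum_j\lambda^{-j}\operatorname{cap}\mathcal K_j\Big)^k\le c(k+1)^n.$$

Letting $k\to\infty$ finishes the proof. ∎

For the first-order plant with both coefficients unknown, the bound (6) is exact on product sets.

**Theorem 3.** *Consider $y(t+1)=ay(t)+bu(t)+w(t+1)$ with $(a,b)\in\mathcal K_a\times\mathcal K_b$, where both sets are finite unions of intervals. With $\gamma:=g_{\mathcal K_b}(0)$,*

$$\lambda_{\rm lin}=e^{-\gamma}\max\{|z|:\ z\in\mathbb C,\ g_{\mathcal K_a}(z)\le\gamma\}.\tag{15}$$

*Every larger rate is attained by a finite-dimensional linear periodic controller.*

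*Proof.* For $z\ne0$, the complex plant $(a,b)=(z,0)$ has the hidden mode $z$. So (6) and (F4) give the lower bound.

For the upper bound, let $\lambda$ exceed the right side of (15). Choose a noncritical level $\gamma'>\gamma$ of $g_{\mathcal K_a}$ and a number $\epsilon>0$ such that the curve $\Lambda:=\{g_{\mathcal K_a}=\gamma'\}$ and $\rho:=\max_\Lambda|z|$ satisfy $\rho e^{-\gamma+\epsilon}<\lambda$.

**Step 1: A small polynomial.** By (F3), for some $r$ the Fekete polynomial $F=F_r$ of $\mathcal K_a$ satisfies $|F|>e^{r\gamma}\|F\|_{\mathcal K_a}$ on $\Lambda$. Increasing $r$ if necessary, there is also a real polynomial $Q$ of degree at most $r$ with

$$Q(0)=1,\qquad\|Q\|_{\mathcal K_b}\le e^{-r(\gamma-\epsilon)}.$$

If $0\in\mathcal K_b$, take $Q=1$.

Let $T=kr$. Cauchy's formula and a geometric series give the expansion

$$a^T=\sum_{j=0}^kh_j(a)F(a)^j,\qquad h_j(a)=\frac1{2\pi\mathrm i}\oint_\Lambda\frac{F(z)-F(a)}{z-a}\,\frac{z^T\,dz}{F(z)^{j+1}}.$$

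The $h_j$ are real polynomials of degree less than $r$, and $h_k=1$. On $\mathcal K_a$ we have $|h_jF^j|\le C\rho^Te^{-jr\gamma}$. Define

$$\Phi(a,b):=F(a)^k+\sum_{j<k}h_j(a)F(a)^jQ(b)^{k-1-j}.$$

Then $\Phi-a^T$ is divisible by $b$ and has total degree at most $T-1$. For large $k$,

$$|\Phi|\le C(k+1)\big(\rho e^{-\gamma+\epsilon}\big)^T<\lambda^T\quad\text{on }\mathcal K_a\times\mathcal K_b.$$

Put $l_t:=a+v_tb$. Choose distinct real numbers $v_0,\dots,v_{T-1}$ so small that

$$\tilde\Phi:=\Phi-a^T+l_0l_1\cdots l_{T-1}$$

still has modulus less than $\lambda^T$ on this set.

**Step 2: Realizing it.** Use the control law

$$u(t)=v_ty(t)+\sum_{j<t}v_{tj}y(j),\qquad0\le t<T.$$

In the absence of noise, $y(T)$ is $y(0)$ times a sum over increasing paths from $0$ to $T$. A step $t\to t+1$ has weight $l_t$, and a jump $j\to t+1$ with $j<t$ has weight $bv_{tj}$.

The homogeneous part of degree $T$ in this sum is $l_0\cdots l_{T-1}$, and there is no constant term. For $1\le i<T$, the part of degree $T-i$ is

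$$b\sum_{j=0}^{T-1-i}v_{j+i,j}\,\frac{l_0\cdots l_{T-1}}{l_j\cdots l_{j+i}},$$

plus terms divisible by $b$ which involve only gains of lag less than $i$.

The $T-i$ displayed quotients are linearly independent. Indeed, at $b=1$ the function $1/(l_j\cdots l_{j+i})$ has a pole at $-v_{j+i}$ which those with smaller $j$ lack. So the quotients form a basis of the homogeneous polynomials of degree $T-i-1$.

We can therefore choose the gains successively for $i=1,\dots,T-1$ to obtain $y(T)=\tilde\Phi(a,b)y(0)$. Restarting this control law every $T$ steps gives (2). ∎

## VI. Examples

**Example 1: One uncertain denominator coefficient.** Let $B$ be a known nonzero monomial, and let only $a_j\in\mathcal K$ be unknown. There are no hidden modes, $d=j$ and $\alpha=1$. Theorem 1 gives

$$\lambda_{\rm lin}=(\operatorname{cap}\mathcal K)^{1/j}.$$

An interval can be stabilized by a linear controller exactly when its length is less than $4$, whatever its location and the plant's delay. For $y(t+1)=ay(t)+u(t)$ this is easy to see directly: use $u(t)=-\hat a(t)y(t)$, with $\hat a(t)$ cycling through sufficiently many Chebyshev nodes of the interval.

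**Example 2: The gain margin.** Consider $Ay=s\tilde Bu+w$, where $A=\prod_i(1-p_iq)$ and $\tilde B$ are coprime, the delay is $d$, and some $|p_i|>1$. Here $\alpha=0$, and the only finite value of $s$ with hidden modes is $s=0$. Put

$$\mu:=\max\Big\{\prod_i\max\{1,|p_i|\},\ \max_i|p_i|^d\Big\}.$$

By Theorem 1, $\lambda_{\rm lin}<1$ if and only if $\mu<e^{g_{\mathcal K}(0)}$. Two cases are as follows.

| Uncertain gain | $e^{g_{\mathcal K}(0)}$ | Linear stabilization is possible exactly when |
|---|---|---|
| $1\le s\le k$ | $\dfrac{\sqrt k+1}{\sqrt k-1}$ | $k<\Big(\dfrac{\mu+1}{\mu-1}\Big)^2$ |
| $1\le\lvert s\rvert\le k$ | $\sqrt{\dfrac{k+1}{k-1}}$ | $k<\dfrac{\mu^2+1}{\mu^2-1}$ |

The time-invariant gain margin [8], [9] has the form of the first row, with $\mu$ replaced by the optimal $H_\infty$ norm of the complementary sensitivity. That norm diverges as a zero approaches an unstable pole. In contrast, $\mu$ does not depend on the finite zeros at all.

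**Example 3: Pole and gain both unknown.** In Theorem 3 let $\mathcal K_a=[a_0-r,a_0+r]$. The level curves of $g_{\mathcal K_a}$ are ellipses. With $\eta:=e^{-g_{\mathcal K_b}(0)}$, formula (15) becomes

$$\lambda_{\rm lin}=|a_0|\eta+\frac r2(1+\eta^2).$$

The table above supplies $1/\eta$ for a gain of known or unknown sign.

**Example 4: The parameter set of [4].** In the example of that paper, $a_1$ and $a_2$ range independently over $[-2,2]$. Theorem 2 gives

$$\lambda_{\rm lin}\ge\frac{1+\sqrt5}{2}.$$

On the same set of time-invariant plants, the adaptive controller of [4] provides (2) for every $\lambda>1/\sqrt2$. By Proposition 1, every controller which provides (2) there with $\lambda<1$ must fail to be differentiable at the origin. Moreover, no controller provides an incremental bound there with a rate below the golden ratio.

## VII. Conclusion

For compact sets of discrete-time single-input single-output plants, smooth linear-like behavior and incremental linear-like behavior are available at exactly the rates available to linear controllers. We have computed the best such rate when one real parameter enters affinely, and for first-order plants whose pole and gain range independently over finite unions of intervals. In both cases periodic controllers approach it. When this rate exceeds one, a linear-like controller must be nonsmooth at the origin and has no finite incremental gain.

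The exact rate for a general multi-parameter set remains open; there, (6) and Theorem 2 are only necessary conditions. We have also not bounded the period or the overshoot of the controllers constructed here, and both may be large near the threshold.

## Appendix

**Proof of Proposition 4.** Write $g=g_{\mathcal K}$, and let

$$F:=\tfrac13\big(2+F_r/\|F_r\|_{\mathcal K}\big).$$

On $\mathcal K$ we have $\frac13\le|F|\le1$. By (F2) and (F3), for large $r$ the function $\frac1r\log|F|-g$ exceeds $-\epsilon$ at every point of $\Sigma$ and in the limit at infinity. Fix such an $r$, and shrink the neighborhoods so that

$$|F|\ge e^{r(g-\epsilon)}\quad\text{on every }U_\sigma.$$

Let $\ell':=\ell(|\Sigma|+1)$. For large $\nu$, write $\lfloor\nu\rfloor=kr+j$ with $k\ge0$ and $\ell'\le j<\ell'+r$. The functions $h_\sigma/F^k$ are holomorphic and satisfy

$$|h_\sigma/F^k|\le e^{\epsilon\nu}e^{(\nu-kr)g},\qquad j\le\nu-kr<j+1.$$

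Hence the Laurent series of $h_\infty/F^k$ contains no power above $s^j$. By Cauchy's estimates on fixed circles, its coefficients of $s^j,\dots,s^{j-\ell+1}$ are bounded by $Ce^{\epsilon\nu}$. So are the first $\ell$ Taylor coefficients of $h_\sigma/F^k$ at each $\sigma\in\Sigma$.

Choose a polynomial $h$ of degree at most $j$ with these top $\ell$ coefficients and these Taylor coefficients. This is possible by Hermite interpolation, since more than $\ell|\Sigma|$ lower coefficients remain free. Only finitely many values of $j$ occur, so $h$ can be chosen with $\|h\|_{\mathcal K}\le Ce^{\epsilon\nu}$.

The polynomial $f:=F^kh$ has degree at most $\nu$ and obeys the same bound on $\mathcal K$. It has the required contact with $h_\sigma$ at each $\sigma\in\Sigma$. At infinity,

$$f-h_\infty=F^k\,O(|s|^{j-\ell})=O(|s|^{\nu-\ell}).\qquad∎$$
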